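# Level set estimation and the price of an unknown convex support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ independent observations from a density $f$ supported by a convex body $S\subset\mathbb R^D$, $D\ge2$. Suppose that $f$ is $\beta$-Hölder with $\beta\ge2$, and that $f$ and $\|\nabla f\|$ are bounded away from zero on $S$. We determine, up to constant factors, the minimax risk for estimating the level sets of $f$, when the Hausdorff error is integrated over the levels and nothing is assumed about how the level sets meet $\partial S$. Not knowing $S$ changes the rate if and only if $\beta(D-3)>D$, which for $\beta=2$ means $D\ge7$. The rate is then $n^{-1/(D-1)^2}$, and it cannot be improved even if $f$ is proportional to a known quadratic polynomial. In dimension three the exact rate rests on a quantitative Sard theorem for planar functions with Lipschitz gradient.

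## 1 Introduction

The estimation of density level sets in the Hausdorff distance $d_H$ has a long history. Minimax rates go back to Tsybakov (1997), plug-in rules are studied in Cuevas et al. (2006), and data-driven procedures in Singh et al. (2009) and Rodríguez-Casal and Saavedra-Nieves (2022). These rates concern a single level at which the density is assumed to behave well. Inside the support, a non-vanishing gradient is enough for that. We show that on the boundary it is not, and we measure the cost.

Let $\mathbb X_n=\{X_1,\dots,X_n\}$ be iid with density $f$ and support $S\subset\mathbb R^D$, and let $L_t=\{x\in S: f(x)\ge t\}$. Aaron and Garrido (2023) use local convex hulls to estimate $L_t$ when $S$ is unknown and $L_t$ may meet $\partial S$. Their Corollary 2 treats $\mathcal C^2$ densities in dimension $D\le7$, on supports that are convex or satisfy a rolling ball condition. If $L_t\subset\mathring S$ and the gradient does not vanish at level $t$, the error is $O(n^{-2/(D+4)}\ln n)$. If $L_t$ meets $\partial S$, the error is $O(n^{-1/(D+4)}\ln n)$, provided that $L_t$ is ball standard and that the level is *regular*:

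$$d_H(L_t,L_{t'})\le C|t-t'|\quad\text{for all }t'\text{ near }t.\tag{1}$$

They leave a finer study of such level sets open.

Condition (1) restricts the position of the unknown boundary relative to the density. One could hope that, for a density with no critical point, it excludes only a few levels and is harmless for a contour map as a whole. To test this, we keep the gradient condition, drop the assumptions on $L_t$, and use the loss

$$\mathcal L(\hat L,f)=\int_0^\infty\min\{1,d_H(\hat L_t,L_t)\}\,dt.\tag{2}$$

Up to normalization, this is the mean error at a uniformly chosen level. Such metrics are classical for fuzzy sets (Klement et al., 1986).

**The rates.** For $\beta=2$ and an unknown convex support, Theorem 1 gives the following orders for the minimax risk.

| Dimension | Minimax risk for the loss (2) |
|---|---|
| $D=2$ | $n^{-1/3}(\ln n)^{4/3}$ |
| $D=3$ | $(\ln\ln n/n)^{1/7}/\ln n$ |
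| $4\le D\le6$ | $(\ln n/n)^{2/((D-1)(D+4))}$ |
| $D\ge7$ | $n^{-1/(D-1)^2}$ |

In this setting the exponent $1/(D+4)$ can thus be doubled when $D=2$, is optimal when $D=3$, and is out of reach when $D\ge4$. The first three rates are unchanged if $S$ is known. The last one is due entirely to the unknown support.

**The price of the support.** The convex hull of the sample estimates $S$ at rate $n^{-1/D}$ in Hausdorff distance, up to a logarithm, and at rate $n^{-2/(D+1)}$ in measure (Dümbgen and Walther, 1996; Brunel, 2018). Neither rate governs our problem. A convex body can have $\rho^{-(D-1)}$ shallow vertices, at mutual distance of order $\rho$, at which $f$ has local maxima with values spaced by $\rho^{D-1}$. At every level of a fixed interval, one of these vertices decides whether $L_t$ has a small isolated component. Cutting off that vertex removes a volume of order $\rho^{(D-1)^2}$, which the sample cannot detect when $\rho\asymp n^{-1/(D-1)^2}$. We prove that no convex body is worse. To our knowledge, this rate and the threshold $\beta(D-3)>D$ are new.

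**Origin of the tools.** The arrangement of the critical values follows the idea of Whitney (1935), and the mixtures of bumps are standard in testing (Ingster and Suslina, 2003). The upper bound uses Macbeath regions as in Bárány and Larman (1988). We count the small ones by polarity, an idea of Arya et al. (2019), and by projecting onto $S$ from outside as in Dudley (1974). Local polynomial density estimation on a domain, including the convex hull of a sample, is studied in Bertin et al. (2023); see also Bertin and Klutchnikoff (2026) for known domains. Almost critical values were introduced by Yomdin (1983). For planar functions with Lipschitz gradient the critical values have measure zero (Bates, 1993; see also Bourgain et al., 2013), and Proposition 1 gives a rate in that theorem.

Section 2 states the results and then proves them. Proposition 1 is in Appendix A.

## 2 Convex support context

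### 2.1 Main results

**Definition 1. The model.** Let $D\ge2$, $\beta\ge2$, $\Lambda\ge1$ and $\ell=\lceil\beta\rceil-1$. A density $f$ with support $S$ belongs to $\mathcal M=\mathcal M(\beta,\Lambda)$ if:

1. $S$ is a convex body and $B(o,1/\Lambda)\subset S\subset B(0,\Lambda)$ for some point $o$.
2. On $S$, the derivatives of $f$ of orders $0,\dots,\ell$ have operator norm at most $\Lambda$, and the last one is $(\beta-\ell)$-Hölder with constant $\Lambda$.
3. On $S$, $f\ge1/\Lambda$ and $\|\nabla f\|\ge1/\Lambda$.

In particular $f$ and $\nabla f$ are $\Lambda$-Lipschitz on $S$. All densities used in our lower bounds are $\mathcal C^\infty$ on their support and belong to the model of Aaron and Garrido (2023). Their level sets $\overline{\{f>t\}}$ coincide with ours except at the local maximum values of $f$, which are countable.

**Definition 2. The risks.** Set $d_H(\emptyset,\emptyset)=0$ and $d_H(\emptyset,A)=\infty$ for $A\ne\emptyset$. The minimax risks with unknown and known support are

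$$\mathcal R_n=\inf_{\hat L}\sup_{f\in\mathcal M}\mathbb E\,\mathcal L(\hat L,f),\qquad 
\mathcal R_n^{\rm known}=\sup_S\ \inf_{\hat L}\ \sup_{f\in\mathcal M,\ \operatorname{supp}f=S}\mathbb E\,\mathcal L(\hat L,f).$$

Estimators $\hat L=(\hat L_t)_{t>0}$ are jointly measurable in $t$ and the sample.

Introduce

$$\lambda_n=\begin{cases}\ln n&\text{if }D=2\text{ or }\beta<D-1,\\ \ln\ln n&\text{if }D=3\text{ and }\beta=2,\\ 1&\text{otherwise,}\end{cases}
\qquad h=\Big(\frac{\lambda_n}n\Big)^{\frac1{2\beta+D}},\qquad \varepsilon=h^\beta,$$

and the two rates

$$\psi_n=\begin{cases}\varepsilon\ln n&\text{if }D=2,\\ \sqrt\varepsilon/\ln n&\text{if }D=3,\\ \varepsilon^{1/(D-1)}&\text{if }D\ge4,\end{cases}
\qquad\qquad \tau_n=n^{-1/(D-1)^2}.$$

The estimator is as follows. Let $\hat S$ be the convex hull of $\mathbb X_n$, or $\hat S=S$ if the support is known. An *$h$-cube* is a set $Q=q+[0,h]^D$ with $q\in h\mathbb Z^D$. Let $(\phi_k)$ be an orthonormal basis, in $L^2([0,1]^D)$, of the polynomials of degree at most $\ell$, and put

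$$\hat c_{Q,k}=\frac1{nh^D}\sum_{X_i\in Q}\phi_k\Big(\frac{X_i-q}h\Big),\qquad \hat p_Q(x)=\sum_k\hat c_{Q,k}\,\phi_k\Big(\frac{x-q}h\Big).$$

Let $Q(x)$ be the $h$-cube nearest to $x$ among those contained in $\hat S$, with ties broken in a fixed order. Define

$$\hat f(x)=\min\{n,\hat p_{Q(x)}(x)\},\qquad \hat L_t=\{x\in\hat S:\hat f(x)\ge t\},\tag{3}$$

with $\hat f=0$ if $\hat S$ contains no $h$-cube.

**Theorem 1.** *Let $D\ge2$ and $\beta\ge2$. There is $\Lambda_0(D,\beta)$ such that, for every $\Lambda\ge\Lambda_0$, as $n\to\infty$,*

$$\mathcal R_n^{\rm known}\asymp\psi_n\qquad\text{and}\qquad\mathcal R_n\asymp\max(\psi_n,\tau_n).$$

*Both rates are attained by (3).*

**Corollary 1.** *Under the same assumptions, $\mathcal R_n\asymp\mathcal R_n^{\rm known}$ if $\beta(D-3)\le D$. Otherwise $\mathcal R_n\asymp n^{-1/(D-1)^2}$, and $\mathcal R_n/\mathcal R_n^{\rm known}$ grows at least like a power of $n$.*

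The next theorem shows that $\tau_n$ is unavoidable even when the density is known up to its normalizing constant. Write $d=D-1$ and $x=(y,z)\in\mathbb R^d\times\mathbb R$. For a function $V:\mathbb R^d\to[0,1]$, let

$$S_V=\{(y,z):-D\le z\le V(y)-\|y\|^2\},\qquad F(y,z)=D+2+z+\|y\|^2.$$

Let $\mathcal F$ be the family of densities $F\,\mathbb I_S/\int_SF$, where $S$ ranges over the convex bodies with $S_0\subset S\subset S_1$. Since $F\ge2$ and $\partial_zF=1$ on $S_1$, we have $\mathcal F\subset\mathcal M(\beta,\Lambda)$ for every $\beta$ and all large $\Lambda$.

**Theorem 2.** *Let $D\ge4$.*

1. *We have $\inf_{\hat L}\sup_{f\in\mathcal F}\mathbb E\,\mathcal L(\hat L,f)\asymp n^{-1/(D-1)^2}$.*
2. *For every sequence of estimators there are a fixed $f\in\mathcal F$ and a set of levels $t$ of positive measure at each of which, with positive probability,*
$$d_H(\hat L_t,L_t)\ge n^{-1/(D-1)^2}(\ln n)^{-3}\quad\text{for infinitely many }n.$$

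Note that $(D-1)^2>D+4$ when $D\ge4$. In these dimensions, no estimator extends the almost sure bound of Aaron and Garrido from regular levels to almost every level, even within $\mathcal F$.

The estimator (3) also behaves well at regular levels. Under (1), the inclusions (5) below and the Borel–Cantelli lemma give almost surely an error of order $n^{-\beta/(2\beta+D)}+n^{-1/D}$, up to logarithms. This is faster than $n^{-1/(D+4)}$ in every dimension. We do not address non-convex supports or adaptation to $\beta$.

### 2.2 Proofs

#### 2.2.1 Notations

Constants $c,C>0$ depend only on $D,\beta,\Lambda$, and $n$ is large. In the lower bound constructions they do not depend on $\Lambda$. We write $|A|$ for Lebesgue measure, $A\oplus rB$ for the closed $r$-neighbourhood of $A$, and $\pi_S$ for the projection onto $S$. The polar of $A$ is $A^\circ=\{v:\langle v,a\rangle\le1\ \forall a\in A\}$.

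For $x\in S$ and $0<\eta\le1$, the point $x_\eta=x+\eta(o-x)$ satisfies

$$\|x_\eta-x\|\le2\Lambda\eta,\qquad B(x_\eta,\eta/\Lambda)\subset S.\tag{4}$$

For $0<\rho\le1$, let $\mathcal B_\rho$ be the set of $\rho$-cubes $R$ that meet $S$ and satisfy $\operatorname{dist}(R,\partial S)\le\rho$. By convexity, $\#\mathcal B_\rho\le C\rho^{1-D}$. For $R\in\mathcal B_\rho$, fix a non-random maximizer $x_R$ of $f$ on $R\cap S$, and put

$$e_R=\sup_{S\cap(R\oplus\rho B)}|\hat f-f|,\qquad g_R=\operatorname{dist}(x_R,\hat S).$$

Thus $e_R$ is the local error on the density and $g_R$ is the local error on the support. When $S$ is known, $g_R=0$.

#### 2.2.2 Error decomposition and first bounds

**Lemma 1.** *Let $\eta_n=C(\ln n/n)^{1/D}$ and $\delta_n=C\varepsilon\sqrt{\ln n/\lambda_n}+\Lambda\eta_n$, with $C$ large enough. There is an event $\Omega$ with $\mathbb P(\Omega^c)\le n^{-2}$ on which $S\subset\hat S\oplus\eta_nB$ and $\sup_S|\hat f-f|\le\delta_n-\Lambda\eta_n$. In particular, on $\Omega$, for all $t$,*

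$$\hat L_t\subset L_{t-\delta_n},\qquad L_{t+\delta_n}\subset\hat L_t\oplus\eta_nB.\tag{5}$$

*Moreover $\mathbb E(e_R\mathbb I_\Omega)\le Ce(\rho)$ for $R\in\mathcal B_\rho$, where $e(\rho)=\varepsilon\big(1+\sqrt{\ln(2+\rho/h)/\lambda_n}\big)$.*

*Proof.* By (4), a ball of radius $r\le1$ centred in $S$ has probability at least $cr^D$. A union bound over a net gives $S\subset\hat S\oplus\eta_nB$ with probability at least $1-n^{-2}/2$. On this event, comparing support functions gives $B(x_\eta,\eta/\Lambda-\eta_n)\subset\hat S$. Take $\eta=Ch$. Since $\eta_n=o(h)$, we get $\operatorname{dist}(x,Q(x))\le Ch$ for all $x\in S$.

Let $Q\subset S$ be an $h$-cube within distance $Ch$ of $x\in S$. The polynomial $\mathbb E\hat p_Q$ is the $L^2(Q)$ projection of $f$, and the Taylor polynomial of $f$ at $x$ is within $Ch^\beta$ of $f$ on $Q$. Hence

$$|\hat p_Q(x)-f(x)|\le C(\varepsilon+\xi_Q),\qquad \xi_Q=\sum_k|\hat c_{Q,k}-\mathbb E\hat c_{Q,k}|.$$

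We have $nh^D=\lambda_n/\varepsilon^2$, so Bernstein's inequality gives

$$\mathbb P\big(\xi_Q>C\varepsilon\sqrt{v/\lambda_n}\big)\le Ce^{-v}\qquad(0\le v\le nh^D).$$

Define $\Omega$ by the first event together with $\max_{Q\subset S}\xi_Q\le C\varepsilon\sqrt{\ln n/\lambda_n}$. On $\Omega$, the quantity $e_R$ involves only a non-random family of at most $C(1+\rho/h)^D$ cubes. A union bound and an integration of the tail give the last claim. ∎

Define

$$\mu(\rho)=\mathbb E\Big(\mathbb I_\Omega\,\big|\{t>0:d_H(\hat L_t,L_t)>(\sqrt D+2)\rho\}\big|\Big).$$

Then $\mu\le\Lambda+1$. The loss never exceeds $n$, so Fubini's theorem gives

$$\mathbb E\,\mathcal L(\hat L,f)\le C\int_0^1\mu(\rho)\,d\rho+\frac1n.\tag{6}$$

**Lemma 2.** *If $4\Lambda\delta_n\le\rho\le1$, then $\mu(\rho)\le2\sum_{R\in\mathcal B_\rho}\mathbb E\big((e_R+\Lambda g_R)\mathbb I_\Omega\big)$.*

*Proof.* Work on $\Omega$, and let $t$ satisfy $|t-f(x_R)|>e_R+\Lambda g_R$ for all $R\in\mathcal B_\rho$. It suffices to show that any $\rho$-cube $R$ containing a point $x\in L_t\cup\hat L_t$ is within distance $2\rho$ of both sets.

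Suppose $R\in\mathcal B_\rho$. Then $t\le f(x_R)+e_R$, so in fact $t<f(x_R)-e_R-\Lambda g_R$. Thus $x_R\in L_t$. Since $g_R\le\eta_n\le\rho$, the point of $\hat S$ nearest to $x_R$ lies in $\hat L_t$.

Suppose $R\notin\mathcal B_\rho$. Then $x'=x+4\Lambda\delta_n\nabla f(x)/\|\nabla f(x)\|$ lies in $S$, and

$$f(x')\ge(t-\delta_n)+4\delta_n-8\Lambda^3\delta_n^2\ge t+\delta_n.$$

We conclude by (5). ∎

#### 2.2.3 Bounds on the convex hull and on the critical levels

The bound $g_R\le\eta_n$ is too rough. The next lemma shows that the hull can be that far from $\partial S$ only in a few places.

**Lemma 3.** *Let $\hat S$ be the convex hull of $\mathbb X_n$. For $0<\eta,\rho\le1$,*

$$\sum_{R\in\mathcal B_\rho}\mathbb P(g_R>2\Lambda\eta)\le C\,\frac{(1+\sqrt\eta/\rho)^D}{n\eta^D}.\tag{7}$$

*Consequently, if $D\ge3$ and $\tau_n\le\rho\le1$,*

$$\sum_{R\in\mathcal B_\rho}\mathbb Eg_R\le C(\tau_n/\rho)^{(D-1)^2/D}.\tag{8}$$

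*Proof.* Fix $x\in S$, and let $A=S-x_\eta$ and $T=A\cap(-A)$. The law of $X_1$ is a mixture that gives weight $|T|/\Lambda$ to the uniform law on $x_\eta+T$. Let $N\sim\operatorname{Binom}(n,|T|/\Lambda)$ count the observations drawn from this component.

By Wendel (1962), the hull of $N\ge1$ iid points whose density is symmetric about $x_\eta$ misses $x_\eta$ with probability $2^{1-N}\sum_{i<D}\binom{N-1}i$. This is at most $C(2/3)^N$. By (4),

$$\mathbb P(\operatorname{dist}(x,\hat S)>2\Lambda\eta)\le\mathbb P(x_\eta\notin\hat S)\le Ce^{-cn|T|}\le\frac C{n|T|}.$$

We use two classical inequalities (Schneider, 2014): $|T||T^\circ|\ge c$ for a symmetric convex body $T$, and $|K-K|\le\binom{2D}D|K|$ for any convex body $K$. The body $T^\circ$ is the convex hull of $A^\circ\cup(-A^\circ)$, so it lies in $A^\circ-A^\circ$. Hence $1/|T|\le C|A^\circ|$.

Let $v\in A^\circ$, $p=x_\eta+\eta v$ and $q=\pi_S(p)$. By (4), $\|v\|\le\Lambda/\eta$, so $p\in B(0,2\Lambda)$. The projection inequality $\langle p-q,x_\eta-q\rangle\le0$ gives

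$$\|q-x_\eta\|^2\le\eta\langle v,q-x_\eta\rangle\le\eta.$$

Therefore

$$\eta^D|A^\circ|\le\big|\{p\in B(0,2\Lambda):\|\pi_S(p)-x\|\le3\Lambda\sqrt\eta\}\big|.$$

As $x$ ranges over the points $x_R$, a given $p$ belongs to at most $C(1+\sqrt\eta/\rho)^D$ of these sets. This proves (7).

For (8), let $\eta_*=(\rho^{D-1}/n)^{1/D}$. Since $\rho\ge\tau_n\ge n^{-1/(D+1)}$, we have $\eta_*\le\rho^2$. Integrate over $\eta$, using $\#\mathcal B_\rho\le C\rho^{1-D}$ below $\eta_*$ and (7) above it:

$$\sum_R\mathbb Eg_R\le C\Big(\rho^{1-D}\eta_*+\frac{\eta_*^{1-D}}n+\frac{\eta_*^{1-D/2}}{n\rho^D}\Big)\le C\rho^{1-D}\eta_*.$$

The last quantity is the right side of (8). ∎

Call $x\in S$ *$\gamma$-critical* if $\langle\nabla f(x),x'-x\rangle\le\gamma^2$ for all $x'\in S$. Let $E_\gamma$ be the set of levels within $\gamma^2$ of the value of $f$ at some $\gamma$-critical point.

**Lemma 4.** *If $D=3$, then $|E_\gamma|\le C/\ln^2(1/\gamma)$ for $0<\gamma\le c$.*

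*Proof.* The boundary of $S$ need not be smooth, so we move the problem to the surface $\Sigma=\{p:\operatorname{dist}(p,S)=1\}$. Following Moreau (1965), put

$$G(p)=\max_{q\in S}\{f(q)-\Lambda\|q-p\|^2\}.$$

The function in braces is $\Lambda$-strongly concave in $q$. Its maximizer $Y(p)$ is therefore unique and $2$-Lipschitz, and $\nabla G(p)=2\Lambda(Y(p)-p)$ is Lipschitz.

Let $x$ be $\gamma$-critical, $\nu=\nabla f(x)/\|\nabla f(x)\|$ and $p=x+\nu$. Then $\langle\nu,q-x\rangle\le\Lambda\gamma^2$ for $q\in S$. Strong concavity at $x$ gives

$$f(q)-\Lambda\|q-p\|^2\le f(x)-\Lambda+C\gamma^2-\tfrac\Lambda2\|q-x\|^2\qquad(q\in S).$$

Hence $\|Y(p)-x\|\le C\gamma$ and $|G(p)+\Lambda-f(x)|\le C\gamma^2$.

We also have $1-\Lambda\gamma^2\le\operatorname{dist}(p,S)\le1$, and the projection inequality gives $\|\pi_S(p)-x\|^2\le\Lambda\gamma^2$. Let $\nu'$ be the unit vector along $p-\pi_S(p)$, and let $p'=\pi_S(p)+\nu'$. Then $p'\in\Sigma$, the normal to $\Sigma$ at $p'$ is $\nu'$, and

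$$\|p'-p\|\le\Lambda\gamma^2,\qquad\|\nu'-\nu\|\le C\gamma.$$

It follows that $\|\nabla G(p')+2\Lambda\nu'\|\le C\gamma$. So at $p'$ the function $G+\Lambda$ has tangential gradient at most $C\gamma$, and its value is within $C\gamma^2$ of $f(x)$.

The convex surface $\Sigma$ has the $1$-Lipschitz unit normal $p-\pi_S(p)$. It is thus covered by at most $C$ graphs over discs of a fixed radius, each extending to the doubled disc with $\mathcal C^{1,1}$ norm at most $C$. In one chart, with coordinate $y\in\mathbb R^2$, let $\varphi_0$ be the expression of $G+\Lambda$. Let $\chi$ be a smooth cut-off equal to one on the disc and supported inside the doubled disc. For a large constant $C'$, the function $(\chi\varphi_0+(1-\chi)\|y\|^2)/C'$ satisfies the assumptions of Proposition 1. Apply that proposition with $C\gamma$ in place of $\gamma$, and sum over the charts. ∎

#### 2.2.4 Constructions for the lower bounds

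**Lemma 5.** *Fix $t>0$, $\sigma>0$ and $A\subset\mathbb R^D$. Let $\Pi_0,\Pi_1$ be priors on densities such that $\operatorname{dist}(L_t,A)\ge2\sigma$ under $\Pi_0$ and $L_t\cap A\ne\emptyset$ under $\Pi_1$. Suppose that the two marginal laws of the sample are within $1/2$ in total variation. Then, under $(\Pi_0+\Pi_1)/2$, every estimator satisfies $\mathbb P(d_H(\hat L_t,L_t)\ge\sigma)\ge1/4$.*

*Proof.* The test that selects $\Pi_1$ when $\operatorname{dist}(\hat L_t,A)<\sigma$ is correct whenever $d_H(\hat L_t,L_t)<\sigma$. Any test errs with probability at least $1/4$. ∎

Put $\zeta=z+\|y\|^2$, so that $F=D+2+\zeta$. The set $S_V$ is convex whenever $\|y\|^2-V$ is convex. Above a point $y\in[0,1]^d$, the maximum of $\zeta$ on $S_V$ is $V(y)$. For a normalizing constant $Z$, write $t_Z=Zt-D-2$. Then $F/Z\ge t$ if and only if $\zeta\ge t_Z$.

**Staircases.** Let $d\ge2$ and $k\ge1$, and let $a\in(0,1/2)$ be a small constant depending on $d$. For $1\le i\le k$ set

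$$(\theta_i,\Delta_i)=\Big(\frac1{4i^2},\,a2^{-id}\Big)\ \text{ if }d\ge3,\qquad(\theta_i,\Delta_i)=\Big(\frac1{2k},\,\frac a{k^2}4^{-i}\Big)\ \text{ if }d=2.$$

Start from $[0,1]^d$, the cube of generation $0$, with side $s_0=1$. Divide each cube of generation $i-1$ into $2^d$ equal cells, and shrink each cell about its centre by the factor $1-\theta_i$. This gives its children, of generation $i$ and side $s_i$. Label them $j(P)=0,\dots,2^d-1$. Since $\sum\theta_i\le1/2$, we have $2^{-i-1}\le s_i\le2^{-i}$.

For a cube $P$ of generation $i$, take a smooth $\chi_P:\mathbb R^d\to[0,1]$ that equals one on $P$ and vanishes outside its cell shrunk by the factor $1-\theta_i/2$. We may require $\|\nabla^r\chi_P\|\le C(2^i/\theta_i)^r$ for $r=1,2$. Define

$$W=\sum_{i=1}^k\Delta_i\sum_{P\text{ of generation }i}j(P)\chi_P.$$

The derivatives of the $i$-th term vanish on the cubes of generation $i$ and outside those of generation $i-1$. So at most one term contributes to them at any point. Also $\Delta_i(2^i/\theta_i)^2\le Ca$. For $a$ small, uniformly in $k$,

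$$0\le W\le\tfrac12,\qquad\|\nabla W\|\le\tfrac1{2d},\qquad\|\nabla^2W\|\le1.\tag{9}$$

In particular $S_W$ is convex. Call the cubes of generation $k$ *terraces*, and write $s=s_k$ and $\Delta=\Delta_k$. On a terrace $P$ the function $W$ equals a constant $v_P$. By expansion in base $2^d$, these heights are $0,\Delta,\dots,(2^{kd}-1)\Delta$, each taken once.

**Vertices.** Suppose that $W=v_P$ on a cube $P$ with centre $y_P$ and side $s$. Put $\kappa=s^2/32$ and assume $2\Delta\le\kappa$. The *intact* and *cut* spikes on $P$ are

$$U_P(y)=\tfrac12\big(s/4-\|y-y_P\|\big)_+^2,\qquad\bar U_P=\min(U_P,\kappa-2\Delta).$$

With $r=\|y-y_P\|$, the function $r^2/2-U_P$ equals $sr/4-\kappa$ for $r\le s/4$ and $r^2/2$ beyond. It is a convex nondecreasing function of $r$, hence convex in $y$. So is $r^2/2-\bar U_P$, as a maximum of two convex functions.

Convexity is a local property. Therefore $S_V$ is convex when $V$ is $W$ plus finitely many spikes on such cubes with disjoint interiors.

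For $r\le s/4$ we have $\kappa-U_P\ge sr/8$. The two spikes thus differ only where $r<16\Delta/s$, and cutting removes from $S_V$ a volume at most

$$C\Delta^{d+1}s^{-d}.\tag{10}$$

Above $P$, the maximum of $\zeta$ on $S_V$ is $v_P+\kappa$ if the spike is intact, attained above $y_P$. It is $v_P+\kappa-2\Delta$ if the spike is cut.

#### 2.2.5 Proof of the main theorems and of the corollary

**Upper bounds in Theorem 1.** We bound the integral in (6).

If $D=2$, then $e_R+\Lambda g_R\le\delta_n\le C\varepsilon$ on $\Omega$. Lemma 2 gives $\mu(\rho)\le C\min(1,\varepsilon/\rho)$, whose integral is $O(\varepsilon\ln n)$.

Let $D\ge3$. Put $\rho_1=\sqrt\varepsilon\ln n$ if $D=3$, and $\rho_1=\psi_n$ if $D\ge4$. Then $\delta_n=o(\rho_1)$, and the definition of $\lambda_n$ gives $\ln(2+\rho_1/h)\le C\lambda_n$ in every case. Thus $e(v\rho_1)\le C\varepsilon(1+\sqrt{\ln v})$ for $v\ge1$. Since also $(D-1)^2>D$,

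$$\int_{\rho_1}^1e(\rho)\rho^{1-D}\,d\rho\le C\varepsilon\rho_1^{2-D},\qquad\int_{\tau_n}^1(\tau_n/\rho)^{(D-1)^2/D}\,d\rho\le C\tau_n.\tag{11}$$

If $D\ge4$, use $\mu\le C$ below $\max(\rho_1,\tau_n)$, and Lemmas 1–3 above it. By (11), the risk is $O(\psi_n+\tau_n)$. When $S$ is known, $g_R=0$; splitting at $\rho_1$ then gives $O(\psi_n)$.

If $D=3$, then $\tau_n=n^{-1/4}=o(\psi_n)$ and $\delta_n\le Cn^{-2/7}\sqrt{\ln n}$. Take $\gamma=n^{-1/100}$. On $\Omega$, let $t\notin E_\gamma$ and $x\in L_t\cup\hat L_t$. Either $x\in L_{t+\delta_n}$, or $|f(x)-t|\le\delta_n\le\gamma^2$.

In the second case $x$ is not $\gamma$-critical, so some $q\in S$ has $\langle\nabla f(x),q-x\rangle>\gamma^2$. The point $x'=x+3\delta_n\gamma^{-2}(q-x)$ lies in $S$ and satisfies

$$f(x')\ge f(x)+3\delta_n-C\delta_n^2\gamma^{-4}\ge t+\delta_n.$$

By (5), $d_H(\hat L_t,L_t)\le C\delta_n\gamma^{-2}=o(\tau_n)$ for all $t\notin E_\gamma$. Lemma 4 now gives $\mu(\rho)\le C/\ln^2n$ for $\rho\ge\tau_n$. Use this on $[\tau_n,\rho_1]$, and Lemmas 1–3 with (11) on $[\rho_1,1]$. The risk is at most

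$$C\Big(\tau_n+\frac{\rho_1}{\ln^2n}+\frac\varepsilon{\rho_1}\Big)\le C\psi_n.\qquad∎$$

**Proof of Theorem 2.** Here $d\ge3$.

*First point.* The upper bound follows from the one just proved, applied with any $\beta>\max(2,D/(D-3))$.

For the lower bound, take the staircase with the least $k$ such that $2^{-kd^2}\le c_0/n$, where $c_0$ is a small constant. Then $s\asymp\tau_n$ and $\Delta\asymp s^d=o(\kappa)$. Put a spike on each terrace, and cut each one independently with probability $1/2$. This defines a prior on $\mathcal F$.

By (10), one cut removes a volume at most $C2^{-kd^2}$. So it changes the law of the sample by at most $Cc_0\le1/2$ in total variation. Let $Z$ be the normalizing constant when all spikes are intact. All the cuts together change it by at most $C2^{-k(d^2-d)}$, which is $o(\Delta)$ because $d\ge3$.

Let $P$ be a terrace and let $t$ satisfy

$$t_Z\in\big[v_P+\kappa-\tfrac32\Delta,\ v_P+\kappa-\tfrac12\Delta\big].\tag{12}$$

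Whatever the other spikes, $L_t$ meets $A=\{y_P\}\times\mathbb R$ if the spike on $P$ is intact, and avoids $P\times\mathbb R$ if it is cut. Lemma 5, applied conditionally on the other spikes, gives

$$\mathbb P\big(d_H(\hat L_t,L_t)\ge s/4\big)\ge1/4.\tag{13}$$

The intervals in (12) have disjoint interiors and total length $a$. Integrating (13) over $t$ gives a Bayes risk at least $cs\ge c'\tau_n$.

*Second point.* Take the staircase with infinitely many generations. The series converges in $\mathcal C^2$ because $\sum i^42^{-i(d-2)}<\infty$, and (9) still holds.

The *core* of a cube of generation $i$ is the concentric cube of side $s_i^*=\theta_{i+1}s_i/4\asymp i^{-2}2^{-i}$. All later terms of $W$ vanish on it. So $W$ is constant on each core of generation $i$, with heights $0,\Delta_i,\dots,a-\Delta_i$. The cores of all generations have disjoint interiors.

On every core of generation $i\ge i_0$, put a spike with parameters $s_i^*$ and $\Delta_i$, cut independently with probability $1/2$. For $i_0$ large, the condition $2\Delta_i\le(s_i^*)^2/32$ holds. The function $\|y\|^2-V$ is a uniform limit of convex functions, so we obtain a prior on $\mathcal F$ that does not depend on $n$.

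Let $Z_*=\int_{S_W}F$ and $I=\{t:t_{Z_*}\in[a/3,2a/3]\}$. Enlarge $i_0$ so that $t_Z\in[a/4,3a/4]$ for all $t\in I$ and all possible normalizing constants $Z$.

By (10), a cut in generation $i$ removes a volume at most $Ci^{2d}2^{-id^2}$. Given $n$, take the least $k\ge i_0$ with $k^{2d}2^{-kd^2}\le c_0/n$. Then

$$s_k^*\asymp\tau_n(\ln n)^{-2-2/d}.$$

Condition on the spikes of generations below $k$, and let $Z$ be the normalizing constant when all the others are intact. The remaining cuts change it by at most $C\sum_{i\ge k}i^{2d}2^{-i(d^2-d)}=o(\Delta_k)$. The intervals (12) for the cores of generation $k$ cover $[a/4,3a/4]$. Hence (13) holds with $s=s_k^*$, for every $t\in I$ and all large $n$.

Since $2+2/d<3$, Fatou's lemma shows that the event in the theorem has probability at least $1/4$ under the prior, for every $t\in I$. By Fubini's theorem, there is an $f\in\mathcal F$ for which the integral of its probability over $t\in I$ is at least $|I|/4$. ∎

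**Lower bounds in Theorem 1.** Clearly $\mathcal R_n\ge\mathcal R_n^{\rm known}$. Theorem 2 gives $\mathcal R_n\ge c\tau_n$ if $D\ge4$, and $\tau_n=o(\psi_n)$ if $D\le3$. It remains to prove $\mathcal R_n^{\rm known}\ge c\psi_n$. We fix a support $S_W$ and perturb the density. Let $c_1\in(0,1)$ be a small constant.

*The support.* If $d\ge2$, take the staircase with the least $k$ such that $\Delta\le c_1\varepsilon$. Then $\Delta\asymp\varepsilon$, $k\asymp\ln n$, and

$$2^{kd}\Delta s\asymp\psi_n.\tag{14}$$

If $d=1$, put $\Delta=c_1\varepsilon$. In all cases let $w=C_0\Delta^{1/\beta}$. Here $C_0\ge1$ depends only on $D$, and is chosen so that $C_0\Delta^{1/d}\ge4s$ when $d\ge3$.

For $d=1$ we define $W$ differently. Choose $k$ with $2^k\asymp w^{-1/2}$. List the points of $2^{-k}\mathbb Z\cap(0,1)$ as $y_1,y_2,\dots$ by increasing denominator, so that $|y_j-y_i|\ge\max(2^{-k},1/(2j))$ for $i<j$. Put

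$$W(y)=\sum_{j<2^k}(2^k-j)\Delta\,\chi\big(2^k(y-y_j)\big),$$

where $\chi:\mathbb R\to[0,1]$ is smooth, equals one on $[-1/8,1/8]$, and vanishes outside $[-1/4,1/4]$. Since $8^k\Delta\to0$, (9) holds. The terraces are the intervals $P_j$ with centre $y_j$ and length $s=2^{-k-2}$, with heights $v_{P_j}=(2^k-j)\Delta$.

*The bumps.* Fix a smooth $\Psi:\mathbb R^D\to[0,1]$ supported in $(-1/2,1/2)^D$ and equal to one on $[-1/4,1/4]^D$. For a cube $Q\subset\mathbb R^d$ of side $w$ and centre $y_Q$ that meets $[0,1]^d$, let

$$b_Q=\Delta\,\Psi\Big(\frac{y-y_Q}w,\frac{\zeta-W(y_Q)}w\Big)-\alpha_Q\Delta\,\Psi\Big(\frac{y-y_Q}w,\frac{\zeta-W(y_Q)}w+1\Big).$$

By (9), $|W-W(y_Q)|\le w/4$ on $Q$. The second term is therefore supported in $S_W$, and some $\alpha_Q\in[0,1]$ gives $\int_{S_W}b_Q=0$. Also $b_Q=\Delta$ on the upper boundary of $S_W$ above $\frac12Q$, the concentric cube of half the side.

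A sum of such bumps over cubes with disjoint interiors has $\beta$-Hölder norm at most $C$, and its $\mathcal C^1$ norm tends to zero. With $Z=\int_{S_W}F$, the densities $(F+\sum b_Q)\mathbb I_{S_W}/Z$ thus belong to $\mathcal M$ once $\Lambda\ge\Lambda_0(D,\beta)$.

Let $f_0$ be one of them, and consider $m$ further cubes, all the cubes having disjoint interiors. Compare $f_0^{\otimes n}$ with the uniform mixture of the $m$ laws $(f_0+b_Q\mathbb I_{S_W}/Z)^{\otimes n}$. The bumps have disjoint supports and integrate to zero, so the $\chi^2$ divergence of the mixture from $f_0^{\otimes n}$ is at most

$$\frac{\exp(Cn\Delta^2w^D)-1}m\le\frac{\exp(Cc_1^2\lambda_n)-1}m.$$

The total variation distance is therefore at most $1/2$ as soon as

$$\ln(1+m)\ge Cc_1^2\lambda_n.\tag{15}$$

*Case $\lambda_n\to\infty$.* The ratio $s/w$ is of order $\ln n$ if $(D,\beta)=(3,2)$, and is at least a power of $n$ otherwise. For each terrace $P$, choose $m\asymp(s/w)^d$ disjoint cubes of side $w$ in $\frac12P$. Then (15) holds for $c_1$ small. Independently for each $P$, add no bump with probability $1/2$, and otherwise add the bump of one of these cubes, chosen uniformly.

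Let $t_Z\in(v_P,v_P+\Delta)$ and $A=\frac12P\times\mathbb R$. If $P$ carries a bump, $L_t$ meets $A$. If not, $L_t$ avoids $P\times\mathbb R$. For $d\ge2$, apply Lemma 5 with $\sigma=s/8$, conditionally on the other terraces. The intervals of levels are disjoint, so (14) gives a Bayes risk at least $c\psi_n$.

For $d=1$ and $P=P_j$ we get more. If $P_j$ carries no bump, every point $(y,z)$ of $L_t$ has $|y-y_i|\le2^{-k-2}$ for some $i<j$. We may then take $\sigma=1/(8j)$, and the Bayes risk is at least $c\Delta\sum_{j<2^k}1/j\asymp\varepsilon\ln n$.

*Case $\lambda_n=1$.* Now either $\beta\ge d\ge3$ or $\beta>d=2$, and in both cases $w\ge4s$. Shift a grid of mesh $w$ uniformly at random. A given terrace lies in $\frac12Q$ for some cell $Q$ with probability at least $4^{-d}$. Fix a shift for which this holds for a fraction at least $4^{-d}$ of the terraces. Add $b_Q$ independently with probability $1/2$ for each cell $Q$ concerned.

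Condition (15) holds with $m=1$ for $c_1$ small. If $P\subset\frac12Q$ and $t_Z\in(v_P,v_P+\Delta)$, Lemma 5 applies conditionally on the other cells, with the same $A$ and with $\sigma=s/8$. By (14), the Bayes risk is again at least $c\psi_n$. ∎

**Proof of Corollary 1.** If $D\le3$, then $\tau_n=o(\psi_n)$. If $D\ge4$, then $(\tau_n/\psi_n)^{D-1}=n^{-1/(D-1)}/\varepsilon$. This is at most one when $\beta/(2\beta+D)\le1/(D-1)$, that is, when $\beta(D-3)\le D$. Otherwise it is at least a positive power of $n$. ∎

## A A technical result on almost critical values in the plane

**Proposition 1.** *Let $\varphi:\mathbb R^2\to\mathbb R$ have a $1$-Lipschitz gradient, and suppose that $O=\{\|\nabla\varphi\|<1\}$ is bounded. For $0<\gamma\le1/4$, let*

$$E=\{t:\ \|\nabla\varphi(x)\|\le\gamma\text{ and }|\varphi(x)-t|\le\gamma^2\text{ for some }x\}.$$

*Then $|E|\le200^2\,|O|/J^2$, where $J=\lfloor\log_2(1/\gamma)\rfloor$.*

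The planar staircase, with $\gamma^2=\Delta$, shows that the power of the logarithm cannot be improved.

*Proof.* Let $u=\|\nabla\varphi\|$, which is $1$-Lipschitz, and let $r_j=2^j\gamma$. For a bounded interval $I$, put

$$A_j(I)=\{x:u(x)<r_j,\ \operatorname{dist}(\varphi(x),I)<r_j^2\}.$$

We prove by induction that, for $2\le j\le J$ and every $I$,

$$|A_j(I)|\ge(j/200)^2\,|E\cap I|.\tag{16}$$

This suffices, since $E$ is compact and $A_J(I)\subset O$.

For $j=2$, take a maximal $8\gamma^2$-separated set $t_1,\dots,t_N$ in $E\cap I$, with associated points $x_1,\dots,x_N$. Then $|E\cap I|\le16\gamma^2N$. On $B(x_i,\gamma)$ we have $u\le2\gamma$ and $|\varphi-t_i|\le3\gamma^2$. These discs are therefore disjoint and lie in $A_2(I)$, so $|A_2(I)|\ge(\pi/16)|E\cap I|$.

Now let $3\le l\le J$, and assume (16) for $2\le j<l$. Fix such a $j$, and cut $I$ along the grid $r_j^2\mathbb Z$ into intervals $I'$. With $\alpha(v)=\min\{1,(2-v)_+\}$, define

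$$\Phi=\alpha(u/r_j)\,\alpha\big(\operatorname{dist}(\varphi,I')/r_j^2\big).$$

This function is Lipschitz, has compact support, and equals one on $A_j(I')$. The gradient of its first factor vanishes almost everywhere on $\{u\le r_j\}$. Hence, almost everywhere,

$$\|\nabla\Phi\|\le\frac{2u}{r_j^2}\,\mathbb I\{u<2r_j,\ \operatorname{dist}(\varphi,I')<2r_j^2\}.$$

Use $|I'|\le r_j^2$, then (16), then the planar Sobolev inequality $\|\Phi\|_{L^2}\le\|\nabla\Phi\|_{L^1}$:

$$\frac j{200}\,\frac{|E\cap I'|}{r_j}\le\frac j{200}|E\cap I'|^{1/2}\le|A_j(I')|^{1/2}\le\int\|\nabla\Phi\|.$$

A real number is at distance less than $2r_j^2$ from at most five of the intervals $I'$. Multiplying by $r_j$ and summing over $I'$ gives

$$\frac j{200}|E\cap I|\le10\int_{A_l(I)}\frac u{r_j}\,\mathbb I\{u<2r_j\}.$$

Finally, sum over $2\le j<l$. We have $\sum_j(u/r_j)\mathbb I\{u<2r_j\}\le4$ and $\sum_{j=2}^{l-1}j\ge l^2/5$. Therefore $l^2|E\cap I|/1000\le40|A_l(I)|$, which is (16) for $l$. ∎
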